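# How much can some of the covariates explain? Sharp bounds for directed dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs represented the Azadkia–Chatterjee coefficient $T$ as Spearman's footrule of a bivariate copula whose diagonal grows when covariates are added. We ask how fast $T$ can grow if the covariates are independent. Let a continuous response depend symmetrically on $d$ i.i.d. covariates. We prove that $k\ge d/2$ of them yield $T\le 2k/(3d-k)$. Equality holds for the maximum of the covariates, whose reduced copula is of Marshall–Olkin type. The threshold is exact: the inequality fails whenever $1\le k<d/2$. Without any symmetry, we show that two independent groups of covariates can have coefficients $a\ge b\ge0$ if and only if $a^{2/3}+b\le1$. Applications include sharp rank versions of the Efron–Stein and Dembo–Kagan–Shepp inequalities. A related argument solves the minimum linear arrangement problem for Johnson graphs.

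*Keywords:* Copulas, Directed dependence, Information gain, Marshall–Olkin copula, Sensitivity indices, Spearman's footrule.

*2020 MSC:* Primary 62H20; Secondary 60E15, 05C78.

## 1. Introduction

Covariates are often ranked and selected by the strength with which a response depends on them. To interpret the resulting numbers, one needs to know which values are possible. For a response $Y$ with continuous distribution function $G$ and a random vector $\mathbf X$, the coefficient of Azadkia and Chatterjee [3], which builds on [5, 8], is

$$T(Y,\mathbf X)=6\int_0^1 \operatorname{var}\big(P(G(Y)\le t\mid \mathbf X)\big)\,\mathrm dt .$$

Fuchs [12] associated with the copula $A$ of $(\mathbf X,Y)$ the bivariate copula $\psi(A)$ of $(Y,Y')$, where $Y$ and $Y'$ are conditionally i.i.d. given $\mathbf X$. He showed that

$$T(Y,\mathbf X)=6\int_0^1\psi(A)(t,t)\,\mathrm dt-2. \tag{1}$$

He also showed that additional covariates raise the diagonal of $\psi(A)$. Writing $\mathbf X_{1:k}=(X_1,\dots,X_k)$, this gives the information gain inequality

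$$T(Y,\mathbf X_{1:1})\le T(Y,\mathbf X_{1:2})\le\dots\le T(Y,\mathbf X_{1:d}).$$

We study the converse question. *If the covariates are independent and all play the same role, how high can this chain be after $k$ steps?*

As far as we know, the best general bounds so far come from variance decompositions [10, 16]. For independent covariates, $T$ is the Cramér–von Mises index of Gamboa, Klein and Lagnoux [13]. Decomposing each indicator $\mathbf 1_{\{Y\le y\}}$ gives

$$T(Y,\mathbf X_{1:k})\le \frac kd\qquad\text{and}\qquad T(Y,\mathbf X)+T(Y,\mathbf Z)\le1, \tag{2}$$

the first for symmetric dependence on i.i.d. covariates and the second for independent $\mathbf X$ and $\mathbf Z$. Recent work on $\psi$ bounds its diagonal given one of its values [9], or compares $T$ with other functionals of the same copula [2]. It does not relate different sets of covariates.

We sharpen both inequalities in (2).

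1. For $k\ge d/2$, the best constant in the first is $2k/(3d-k)$. This is the value $2\beta/(3-\beta)$ of the Marshall–Olkin example in [12, Example 4] at $\beta=k/d$. For every $1\le k<d/2$, that value can be exceeded.
2. The second is replaced by the exact region of possible pairs.

The proofs use the dimension reduction (1) to express $T$ through comparisons between independent copies of $Y$. For the first result, we combine inequalities for three such comparisons with an eigenvalue computation. This combination follows the ideas of Kalai's proof of Arrow's theorem [18] and of Delsarte's method [6]. For the second, we use the Kruskal–Katona bound for triangles and a reduction to threshold structures, as Huang et al. [17] do for cliques and independent sets.

Choosing the largest element is also known to be optimal in a correlated sampling problem [4]. The objective there is the probability of exact agreement, which gives no upper bound for $T$. Indeed, the sums in Corollary 2 approach our bound although $P(Y=Y')=0$.

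Section 2 treats symmetric models and Section 3 treats two arbitrary groups of covariates. Section 4 contains three applications. All proofs are collected in the Appendix.

The response is always assumed to have a continuous distribution function, and we write $V=G(Y)$ and $V'=G(Y')$. Covariates may be vectors and need not be continuous, since (1) remains valid with $\psi(A)$ read as the distribution function of $(V,V')$. A $k$-set is a set with $k$ elements, and $(n)_l=n(n-1)\cdots(n-l+1)$, with $(n)_0=1$.

## 2. The maximum is the easiest response to predict

Let $d\ge2$. We call $(X_1,\dots,X_d,Y)$ a *symmetric model* if the $X_i$ are independent and the joint law is unchanged by permutations of the $X_i$. In copula terms, $A^{1:d}=\Pi$ and $A$ is symmetric in its first $d$ arguments. Examples are symmetric statistics of an i.i.d. sample, with or without noise, and the EFGM copulas in [12].

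**Theorem 1.** *In every symmetric model and for every integer $k$ with $d/2\le k\le d$,*

$$T(Y,\mathbf X_{1:k})\le\frac{2k}{3d-k}. \tag{3}$$

*The bound is attained. More precisely, let the $X_i$ be uniform on $[0,1]$, let $M=\max_iX_i$, and let $\varepsilon:[0,1]\to\{-1,1\}$ be measurable. Then $Y=\varepsilon(M)M$ gives equality in (3) for all $k\in\{1,\dots,d\}$.*

**Example 1.** Put $\beta=k/d$.

1. (Maximum) For $Y=M$, the reduced copula of $(\mathbf X_{1:k},Y)$ is the Marshall–Olkin copula $\min(s,t)^\beta(st)^{1-\beta}$.
2. (Normal sum) For a sum of i.i.d. normal variables, the reduced copula is Gaussian with parameter $\beta$. By [12, Example 4], $T=\frac3\pi\arcsin\frac{1+\beta}2-\frac12$.

For $d=10$ the values are as follows.

| $k$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| Variance bound (2) | 0.500 | 0.600 | 0.700 | 0.800 | 0.900 |
| Sharp bound (3) | 0.400 | 0.500 | 0.609 | 0.727 | 0.857 |
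| Normal sum | 0.310 | 0.386 | 0.470 | 0.569 | 0.697 |

The maximum stops being optimal as soon as fewer than half of the covariates are observed.

**Theorem 2.** *Let $1\le k<d/2$. The supremum of $T(Y,\mathbf X_{1:k})$ over all symmetric models satisfies*

$$\frac{2k}{3d-k}<\sup T(Y,\mathbf X_{1:k})\le\frac{2k}{3d-\lceil d/2\rceil}.$$

We do not determine the supremum in this range.

**Remark 1.** For $k<d$, no pointwise bound on the diagonal of the reduced copula can yield Theorem 1. The maximum and the minimum have the different diagonals $t^{2-\beta}$ and $2t-1+(1-t)^{2-\beta}$, and both give equality in (3). A function dominating both therefore has too large an integral.

For $d=2$ and $k=1$, the larger of these two functions is the best pointwise bound, by a theorem of Ahlswede and Katona [1] on squared degrees in graphs; see [20] for recent work on hypergraphs. Integrating it gives $T\le0.4515$, whereas the sharp constant is $2/5$.

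**Remark 2.**

1. Each assumption is needed. Without symmetry, take $Y=X_1$. Without independence, take $X_1=\dots=X_d=Y$. For the discontinuous response $\mathbf 1_{\{M>u\}}$, the coefficient of [3] tends to $k/d$ as $u\uparrow1$.
2. The maximum is not extremal for $R^2$, the Spearman's rho of the reduced copula. For $d=2$ and $k=1$, the formulas in [12, Example 6] give $3/7$ for the maximum and $\frac6\pi\arcsin\frac14\approx0.483$ for the normal sum.

## 3. Two groups of covariates without symmetry

Define

$$\Omega=\big\{(a,b)\in[0,1]^2:\ \min(a,b)+\max(a,b)^{2/3}\le1\big\}.$$

**Theorem 3.** *If $\mathbf X$ and $\mathbf Z$ are independent random vectors, then $\big(T(Y,\mathbf X),T(Y,\mathbf Z)\big)\in\Omega$. Conversely, every point of $\Omega$ is attained with two independent real covariates having continuous distribution functions.*

In particular, the smaller of the two coefficients is at most the root $0.4301\ldots$ of $x+x^{2/3}=1$. This value is attained. Since it exceeds $2/5$, no symmetric model attains it.

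**Example 2.** Let $X,Z$ be independent and uniform on $[0,1]$, and fix $z\in[0,1]$. Put $Y=zX$ if $Z\le z$, and $Y=Z$ otherwise. Then $Y$ is uniform, so $T=1-3E|Y-Y'|$ by (1). Conditioning on $X$ and on $Z$, respectively, gives

$$T(Y,X)=1-3z(1-z)-(1-z)^3=z^3,\qquad T(Y,Z)=1-z^2 .$$

These models and their mirror images cover the curved boundary of $\Omega$.

## 4. Applications

### 4.1. Sensitivity indices

Let $\mathbf X_{-i}$ consist of all covariates except $X_i$. The first-order and total Cramér–von Mises indices of [13] are $T(Y,X_i)$ and $1-T(Y,\mathbf X_{-i})$. By Hoeffding's decomposition, the former sum to at most $1$. By the Efron–Stein inequality [10], the latter sum to at least $1$. In a symmetric model, both sums stay away from $1$.

**Corollary 1.** *Every symmetric model satisfies*

$$\sum_{i=1}^dT(Y,X_i)\le\frac{2d}{3d-\lceil d/2\rceil}\le\frac67,\qquad \sum_{i=1}^d\big(1-T(Y,\mathbf X_{-i})\big)\ge\frac{3d}{2d+1}.$$

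*The bound for the total indices is attained for every $d$.*

Thus, if $Y$ is completely dependent on $\mathbf X_{1:d}$, the last step of the information gain chain has height at least $3/(2d+1)$.

### 4.2. Partial sums

Let $S_k=X_1+\dots+X_k$ for i.i.d. real summands. Dembo, Kagan and Shepp [7] showed that the maximal correlation of $S_d$ and $S_k$ is at most $\sqrt{k/d}$, with equality under finite positive variance. The counterpart for $T$ has a different constant, which normal summands do not attain when $k<d$.

**Corollary 2.** *For $d/2\le k\le d$, the supremum of $T(S_d,S_k)$ over all continuous distributions of the summands equals $2k/(3d-k)$.*

### 4.3. A finite population

The case $k=d-1$ has an exact analogue for sampling without replacement. Call two $d$-subsets of $\{1,\dots,n\}$ *adjacent* if they share $d-1$ elements; this defines the Johnson graph. We want to rank all $d$-subsets so that the footrule distance between adjacent ones is as small as possible. The analogue of the maximum is the *colexicographic order*, in which $I$ precedes $J$ if the largest element of $I\triangle J$ lies in $J$.

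**Theorem 4.** *For $1\le d<n$, the colexicographic ranking minimizes*

$$\sum_{\{I,I'\}\text{ adjacent}}|\pi(I)-\pi(I')|$$

*among all bijections $\pi$ from the $d$-subsets of $\{1,\dots,n\}$ onto $\{1,\dots,\binom nd\}$.*

Harper [14] solved this minimum linear arrangement problem for the hypercube, using an order whose initial segments all have minimal edge boundary. Johnson graphs have no such order in general [1, 15]. Our proof instead averages over cyclic arrangements, in the manner of Katona [19].

## Appendix A. Proofs

**Lemma 1.** *Let $Y,Y'$ be conditionally i.i.d. given $\mathbf X$, and let $Y''$ be a copy of $Y$ independent of $(Y,Y')$. With $T=T(Y,\mathbf X)$,*

$$P(Y''\text{ lies between }Y\text{ and }Y')=E|V-V'|=\frac{1-T}3,$$

$$E\big[\operatorname{sgn}(Y-Y'')\operatorname{sgn}(Y'-Y'')\big]=\frac{1+2T}3 .$$

**Proof.** By (1), $T=4-6E\max(V,V')=1-3E|V-V'|$. The variable $G(Y'')$ is uniform and independent of $(V,V')$, which gives the first line. Almost surely, both signs are nonzero, and they differ exactly when $Y''$ lies between $Y$ and $Y'$. ∎

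For the next lemma, let $1\le r\le k$ and $d=k+r$, and let $C$ be a $(d+k)$-set. Equip the real functions on the $k$-subsets of $C$ with the inner product of the uniform distribution. Define two operators:

- $\mathsf Dg(S)$ is the average of $g$ over the $k$-subsets of $C\setminus S$.
- $\mathsf Ng(S)$ is the expectation of $g(L\cup R)$, where $R$ is a uniform $r$-subset of $C\setminus S$ and, given $R$, the set $L$ is a uniform $(k-r)$-subset of the $2k$-set $C\setminus R$.

**Lemma 2.** *Every $g$ satisfies $(k-r)\langle g,g\rangle+d\langle g,\mathsf Dg\rangle-2k\langle g,\mathsf Ng\rangle\ge0$.*

**Proof.** We use the standard decomposition of the Johnson scheme (see [6, 11]). The function space is an orthogonal sum $H_0\oplus\dots\oplus H_k$, where $H_l$ is spanned by the functions

$$h(S)=\prod_{i=1}^l\big(\mathbf 1_S(p_i)-\mathbf 1_S(q_i)\big)$$

with distinct $p_1,q_1,\dots,p_l,q_l\in C$. Every operator that commutes with the permutations of $C$ acts on each $H_l$ as a scalar.

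To find these scalars, evaluate at a set $S$ containing every $p_i$ and no $q_i$, so that $h(S)=1$. If $S'$ is disjoint from $S$, then $h(S')=(-1)^l$ when $S'$ contains all $q_i$, and $h(S')=0$ otherwise. Hence $\mathsf D$ has eigenvalue $(-1)^l(k)_l/(d)_l$.

For $\mathsf N$, condition on $R$. If some $q_i\notin R$, transposing $p_i$ and $q_i$ preserves the law of $L\cup R$ and changes the sign of $h$. The conditional mean is then $0$. All $q_i$ lie in $R$ with probability $(r)_l/(d)_l$. In that case $h(L\cup R)=(-1)^l$ if $L$ avoids all $p_i$, which has probability $(d)_l/(2k)_l$, and $h(L\cup R)=0$ otherwise. Hence $\mathsf N$ has eigenvalue $(-1)^l(r)_l/(2k)_l$.

With $m=k-r$, we must therefore show that

$$m+(-1)^lB_l\ge0\quad(0\le l\le k),\qquad\text{where}\quad B_l=d\,\frac{(k)_l}{(d)_l}-2k\,\frac{(r)_l}{(2k)_l}.$$

Since $B_0=-m$ and $B_1=m$, equality holds for $l=0,1$. For $l\ge1$,

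$$B_l=k\,\frac{(k-1)_{l-1}}{(d-1)_{l-1}}-r\,\frac{(r-1)_{l-1}}{(2k-1)_{l-1}}\ge0,$$

because $k\ge r$ and $d\le2k$. This settles all even $l$. For the odd $l\ge3$, it suffices to prove $B_1\ge B_3\ge B_4\ge\dots\ge B_k$ when $k\ge3$.

Direct calculation gives

$$B_1-B_3=r(d+k-3)\left[\frac{k}{(d-1)(d-2)}-\frac{k+m}{(2k-1)(2k-2)}\right].$$

As $d=2k-m$, the second fraction divided by the first equals

$$\Big(1+\frac mk\Big)\Big(1-\frac m{2k-1}\Big)\Big(1-\frac m{2k-2}\Big)\le\exp\Big(\frac mk-\frac m{2k-1}-\frac m{2k-2}\Big)\le1 .$$

Thus $B_1\ge B_3$. For $3\le l<k$,

$$B_l-B_{l+1}=r\left[\frac{k\,(k-1)_{l-1}}{(d-1)_l}-\frac{(k+m)(r-1)_{l-1}}{(2k-1)_l}\right].$$

If $l>r$, the second fraction vanishes. Otherwise we use

$$k(k-1)\ge(k+m)(k-1-m)=(k+m)(r-1),$$

together with $(k-2)_{l-2}\ge(r-2)_{l-2}$ and $(d-1)_l\le(2k-1)_l$. In both cases $B_l\ge B_{l+1}$. ∎

**Proof of Theorem 1.** Inequality (3) is trivial for $k=d$. We therefore put $r=d-k$ and assume $1\le r\le k$.

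*Step 1: removing the noise.* Averaging over permutations gives a version of the conditional law of $Y$ that is symmetric in the covariates. Let $q(\mathbf x,\cdot)$ be its quantile function. We may then assume

$$Y=q\big(\mathbf X_{1:d},\,Z_1+\dots+Z_d \bmod 1\big),$$

with i.i.d. uniform $Z_i$ independent of the covariates. So $Y$ is a symmetric function of the i.i.d. pairs $(X_i,Z_i)$. Replacing each $X_i$ by its pair cannot decrease $T$. Hence we may assume $Y=f(X_1,\dots,X_d)$ with $f$ symmetric.

*Step 2: correlations between comparisons.* Extend the covariates to an infinite i.i.d. sequence. For a $d$-set $I\subset\mathbb N$, put $Y_I=f((X_i)_{i\in I})$. For disjoint $d$-sets $I,J$, put

$$\sigma(I,J)=\operatorname{sgn}(Y_I-Y_J)=-\sigma(J,I).$$

Almost surely this equals $\pm1$. We write disjoint unions by juxtaposition.

Let $C$ be a $(d+k)$-set and let $R,R'$ be $r$-sets, all three pairwise disjoint. For a $k$-set $S\subset C$, define

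$$g(S)=E\big[\sigma(SR,C\setminus S)\mid (X_i)_{i\in C}\big].$$

By conditional independence, all $k$-sets $S,S'\subset C$ satisfy

$$E\big[\sigma(SR,C\setminus S)\,\sigma(S'R',C\setminus S')\big]=E[g(S)g(S')]=:c(|S\cap S'|). \tag{4}$$

Since the $X_i$ are i.i.d., this number depends only on $|S\cap S'|$. Lemma 1 gives

$$c(k)=\frac{1+2T(Y,\mathbf X_{1:k})}{3}. \tag{5}$$

*Step 3: two linear inequalities.* Any $x,y,z\in\{-1,1\}$ satisfy

$$xy+xz-yz\le1. \tag{6}$$

Take $k$-sets $K_1,K_2$ and $r$-sets $R_1,R_2,R_3$, all pairwise disjoint. Put $K=K_1K_2$, and let $L\subset K$ have $k-r$ elements. Such an $L$ exists because $k\ge d/2$, and $K\setminus L$ is a $d$-set. Define

$$\begin{aligned}
x_1&=\sigma(K_1R_3,K_2R_2), & y_1&=\sigma(K_1R_1,K_2R_2), & z_1&=\sigma(K_1R_3,K_2R_1),\\
x_2&=\sigma(LR_1R_2,K\setminus L), & y_2&=\sigma(LR_1R_3,K\setminus L), & z_2&=\sigma(K_1R_2,K_2R_3).
\end{aligned}$$

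Up to the antisymmetry of $\sigma$, each product of two signs from the same line has the form (4):

| Product | $C$ | $S$ | $S'$ | Expectation |
|---|---|---|---|---|
| $x_1y_1$ | $KR_2$ | $K_1$ | $K_1$ | $c(k)$ |
| $x_1z_1$ | $KR_3$ | $K_2$ | $K_2$ | $c(k)$ |
| $y_1z_1$ | $KR_1$ | $K_2$ | $K_1$ | $-c(0)$ |
| $x_2y_2$ | $KR_1$ | $LR_1$ | $LR_1$ | $c(k)$ |
| $x_2z_2$ | $KR_2$ | $LR_2$ | $K_2$ | $-c(\lvert L\cap K_2\rvert)$ |
| $y_2z_2$ | $KR_3$ | $LR_3$ | $K_1$ | $c(\lvert L\cap K_1\rvert)$ |

Let $\bar c$ be the average of $c(|L\cap K_1|)$ over all choices of $L$. It is also the average of $c(|L\cap K_2|)$. Taking expectations in (6) and averaging over $L$, we obtain

$$2c(k)+c(0)\le1,\qquad c(k)-2\bar c\le1. \tag{7}$$

*Step 4: conclusion.* By (4), $E\langle g,g\rangle=c(k)$ and $E\langle g,\mathsf Dg\rangle=c(0)$. In the definition of $\mathsf N$, the set $S$ is one half of $C\setminus R$, and $S\cap(L\cup R)=S\cap L$. Hence $E\langle g,\mathsf Ng\rangle=\bar c$. Lemma 2 now yields

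$$(2k-d)\,c(k)+d\,c(0)-2k\,\bar c\ge0 .$$

Together with (7), this gives

$$(3d-k)\,c(k)\le d\big(2c(k)+c(0)\big)+k\big(c(k)-2\bar c\big)\le d+k .$$

By (5), this is (3).

*Step 5: equality.* Let $Y=\varepsilon(M)M$, let $1\le k\le d$ and put $r=d-k$. Realize the triple of Lemma 1 as $(Y,Y',Y'')=(Y_{SR},Y_{SR'},Y_J)$, with pairwise disjoint $S,R,R',J$. Consider the index of the largest of these $2d+r$ covariates.

- If it lies in $S$, then $Y=Y'$.
- If it lies in $J$, then $|Y''|>\max(|Y|,|Y'|)$, so $Y''$ is not between $Y$ and $Y'$.
- If it lies in $R$, then $Y''$ is between $Y$ and $Y'$ exactly when $Y''-Y'$ has the sign of $Y$. Exchanging the blocks $SR'$ and $J$ preserves this case and the value of $Y$, and it reverses the sign of $Y''-Y'$. The conditional probability is thus $1/2$. The same holds for $R'$.

Hence $(1-T)/3=r/(2d+r)$, that is, $T=2k/(3d-k)$. ∎

**Proof of Theorem 2.** Hoeffding [16, Theorem 5.1] showed that $\operatorname{var}(E(h\mid\mathbf X_{1:k}))/k$ is nondecreasing in $k$ for every symmetric square-integrable function $h$ of i.i.d. variables. Apply this to $h=P(V\le t\mid\mathbf X_{1:d})$ and integrate over $t$. It follows that $T(Y,\mathbf X_{1:k})/k$ is nondecreasing, and Theorem 1 at $\lceil d/2\rceil$ gives the upper bound.

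For the lower bound, let the $X_i$ be uniform, let $M=\max_iX_i$ and let $0<\delta<1/2$. Put $Y_0=M$ if $M\le1-\delta$, and $Y_0=-M$ otherwise. By Theorem 1, $T(Y_0,\mathbf X_{1:k})=2k/(3d-k)$.

Let $H$ be the event that one covariate lies in $(1-\delta,1]$ and all the others lie in $(1-2\delta,1-\delta]$. Put $Y_1=M$ on $H$, and $Y_1=Y_0$ elsewhere. Then $Y_1$ is a symmetric function of the covariates and has a continuous distribution function.

Let $V_0,V_1$ be the probability integral transforms of $Y_0,Y_1$. A prime indicates that the last $d-k$ covariates have been redrawn. Put

$$\Delta=|V_1-V_1'|-|V_0-V_0'| .$$

By Lemma 1, it suffices to show that $E\Delta<0$.

Outside $H\cup H'$ we have $Y_1=Y_0\le1-\delta$ and $Y_1'=Y_0'\le1-\delta$. Every subinterval of $(-\infty,1-\delta]$ has at most as much mass under the law of $Y_1$ as under that of $Y_0$. So $\Delta\le0$ outside $H\cup H'$. Exchangeability and $|\Delta|\le1$ then give

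$$E\Delta\le2E(\Delta\mathbf 1_H)+P(H\cap H').$$

Now condition on $H$ and let $\delta\to0$. Then $V_0=O(\delta)$ and $V_1=1-O(\delta)$. With probability $1-O(\delta)$, all redrawn covariates are at most $1-2\delta$. In that event $H'$ fails, and there are two cases.

- With probability $k/d$, the largest covariate is retained. Then $Y_0'=Y_1'<0$, so $V_0'$ and $V_1'$ are $O(\delta)$. Hence $\Delta=1+O(\delta)$.
- Otherwise $Y_0'=Y_1'\in(1-2\delta,1-\delta]$, because $k\ge1$. Then $V_0'$ and $V_1'$ are $1-O(\delta)$. Hence $\Delta=-1+O(\delta)$.

Therefore

$$E\Delta\le2P(H)\Big(\frac{2k-d}{d}+O(\delta)\Big),$$

which is negative for small $\delta$. ∎

Theorem 3 rests on the following fact about matrices.

**Lemma 3.** *For a $p\times q$ matrix with entries in $\{0,1\}$, let $u_i$ be the proportion of ones in row $i$ and $v_j$ the proportion of zeros in column $j$. Then*

$$\Big(\frac1p\sum_{i=1}^pu_i^{3/2},\ \frac1q\sum_{j=1}^qv_j^{3/2}\Big)\in\Omega .$$

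**Proof.** We first show that $(a,b)\in\Omega$ and $0<\theta\le1$ imply

$$(a_\theta,b_\theta):=\big(\theta^{3/2}a,\ 1-\theta(1-b)\big)\in\Omega. \tag{8}$$

Suppose $a\le b$. Then $a\le1/2$ and $a_\theta\le b_\theta$. Membership of $(a,b)$ in $\Omega$ means $\chi(a)\le1-b$, where $\chi(x)=1-(1-x)^{3/2}$. On $(0,1/2]$,

$$x\chi'(x)=\tfrac32x\sqrt{1-x}\ge x\ge\tfrac23\chi(x),$$

so $\chi(x)/x^{2/3}$ is nondecreasing there. Hence $\chi(a_\theta)\le\theta\chi(a)\le1-b_\theta$, which is (8).

Suppose $a>b$. If $a_\theta\ge b_\theta$, then (8) follows from $a_\theta^{2/3}=\theta a^{2/3}\le1-b_\theta$. Otherwise there is $\eta\in(\theta,1)$ with $a_\eta=b_\eta$. We have just seen that this point lies in $\Omega$. Applying the first case to it, with parameter $\theta/\eta$, proves (8).

We now use induction on $p+q$. Let $(a,b)$ be the pair in the statement. The set $\Omega$ is stable under decreasing a coordinate. So we may assume that the matrix maximizes $b$ among all matrices with the same row sums.

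Take a column with the most zeros. Suppose it contains a one whose row also contains a zero. Exchanging these two entries would increase $b$, by strict convexity of $x^{3/2}$. The matrix therefore has a column of zeros or a row of ones.

Suppose it has a column of zeros. If $q=1$, then $(a,b)=(0,1)\in\Omega$. Otherwise delete that column, apply the induction hypothesis, and use (8) with $\theta=(q-1)/q$. A row of ones is treated in the same way, with $a$ and $b$ interchanged. ∎

**Proof of Theorem 3.** We may realize $Y$ as a function of $\mathbf X$, $\mathbf Z$ and independent uniform noise. Adjoining the noise to $\mathbf Z$ preserves independence and cannot decrease $T(Y,\mathbf Z)$. So assume $Y=f(\mathbf X,\mathbf Z)$.

Take independent copies $\mathbf X^1,\mathbf X^2$ of $\mathbf X$ and $\mathbf Z^1,\mathbf Z^2,\mathbf Z^3$ of $\mathbf Z$. For $i\ne j$, put

$$\sigma_{ij}=\operatorname{sgn}\big(f(\mathbf X^1,\mathbf Z^i)-f(\mathbf X^2,\mathbf Z^j)\big),\qquad h_{ij}=\mathbf 1_{\{\sigma_{ij}=\sigma_{ji}\}} .$$

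Arrange the six signs in the cyclic order

$$\sigma_{12},\ \sigma_{13},\ \sigma_{23},\ \sigma_{21},\ \sigma_{31},\ \sigma_{32}.$$

Any two neighbours compare two responses that share their first argument with a third, independent response. By Lemma 1, they differ with probability $(1-T(Y,\mathbf X))/3$. Unless all six signs agree, at least two neighbouring pairs differ. Taking expectations gives

$$T(Y,\mathbf X)\le P(\text{all six signs agree})\le E(h_{12}h_{13}h_{23}).$$

Write $E_*$ for expectation given $(\mathbf X^1,\mathbf X^2)$. Two applications of the Cauchy–Schwarz inequality yield

$$E_*(h_{12}h_{13}h_{23})\le E_*\Big[h_{12}\sqrt{E_*(h_{13}\mid\mathbf Z^1)\,E_*(h_{23}\mid\mathbf Z^2)}\Big]\le(E_*h_{12})^{3/2}.$$

Interchanging the roles of $\mathbf X$ and $\mathbf Z$ leaves $\sigma_{12}$ unchanged and reverses $\sigma_{21}$. It thus replaces $h_{12}$ by $1-h_{12}$ almost surely. Consequently,

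$$T(Y,\mathbf X)\le E\big[E(h_{12}\mid\mathbf X^1,\mathbf X^2)^{3/2}\big],\qquad T(Y,\mathbf Z)\le E\big[E(1-h_{12}\mid\mathbf Z^1,\mathbf Z^2)^{3/2}\big]. \tag{9}$$

Form an $n\times n$ matrix of values of $h_{12}$, with rows indexed by independent copies of $(\mathbf X^1,\mathbf X^2)$ and columns by independent copies of $(\mathbf Z^1,\mathbf Z^2)$. Each row or column proportion is within $n^{-1/2}$ in $L^2$ of the corresponding conditional expectation. By the law of large numbers, the pair in Lemma 3 converges in probability to the pair of right-hand sides in (9). Since $\Omega$ is closed and stable under decreasing a coordinate, the first assertion follows.

Conversely, let $(a,b)\in\Omega$, where by symmetry $a\ge b$. Take Example 2 with $z=a^{1/3}$, so that $T(Y,X)=a$ and $T(Y,Z)=1-a^{2/3}\ge b$. Using an independent coin, let $\widetilde Z=Z$ with probability $p$, and otherwise let $\widetilde Z$ be an independent uniform variable on $[2,3]$. Then $\widetilde Z$ is continuous and independent of $X$, and $T(Y,\widetilde Z)=p\,T(Y,Z)$. A suitable $p$ gives the value $b$. ∎

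**Proof of Corollary 1.** In each sum, all terms are equal. For the first sum, use Theorem 2 with $k=1$, or Theorem 1 if $d=2$. For the second, use Theorem 1 with $k=d-1$. ∎

**Proof of Corollary 2.** The conditional law of $S_d$ given $\mathbf X_{1:k}$ depends only on $S_k$, so Theorem 1 gives the upper bound. For sharpness, take $X_i=U_i^p$ with i.i.d. uniform $U_i$. As $p\to\infty$, we have $S_d^{1/p}\to\max_iU_i$. The signs in Lemma 1 therefore converge almost surely to those of the maximum, and bounded convergence gives $T(S_d,S_k)\to2k/(3d-k)$. ∎

**Proof of Theorem 4.** Consider triples $(J,\{I,I'\})$ of distinct $d$-sets with $I,I'$ adjacent. Call a triple *split* if $\pi(J)$ lies between $\pi(I)$ and $\pi(I')$. The sum to be minimized equals the number of adjacent pairs plus the number of split triples.

The permutations of $\{1,\dots,n\}$ partition the triples into orbits. An orbit is determined by

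$$i=|J\cap(I\triangle I')|\in\{0,1,2\}\qquad\text{and}\qquad j=\min(|J\setminus I|,|J\setminus I'|)\ge1 .$$

Call an element *active* if it lies in some but not all of the three sets. The number $m$ of active elements is $2j+1$ if $i\in\{0,2\}$, and $2j+2$ if $i=1$. We show that every ranking splits at least a fraction $1/m$ of each orbit, and that the colexicographic ranking splits exactly this fraction.

For the lower bound, it suffices to list $m$ triples of the orbit such that every ranking splits at least one of them. Averaging over permutations then gives the claim. Fix a triple in the orbit, put $F=I\cap I'\cap J$, and identify its active elements with $\mathbb Z_m$.

- Let $i=0$. Put $I_t=F\cup\{tj+1,\dots,tj+j\}$ for $t\in\mathbb Z_m$. Each triple $(I_t,\{I_{t-1},I_{t+1}\})$ lies in the orbit. As $m$ is odd, the values $\pi(I_t)$ cannot alternately rise and fall around the cycle. So one of these $m$ triples is split.
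- The case $i=2$ reduces to the case $i=0$ by taking complements.
- Let $i=1$. Put $I_t=F\cup\{t+1,\dots,t+j+1\}$ for $t\in\mathbb Z_m$, and consider the ordered pairs
$$(I_0,I_{j+1}),\ (I_1,I_{j+1}),\ (I_1,I_{j+2}),\ \dots,\ (I_{j+1},I_{2j+2})=(I_{j+1},I_0).$$
Each of the $m$ steps keeps one set and replaces the other by an adjacent set, and these three sets form a triple of the orbit. The last pair is the first one reversed. So the comparison of ranks changes at some step, and the corresponding triple is split.

Now rank colexicographically and draw a uniform triple from the orbit. If the largest active element is not in $I\triangle I'$, then $J$ comes first or last among the three sets. With probability $2/m$, that element lies in $I\triangle I'$. It then places one of $I,I'$ first or last. The remaining two sets agree at this element and have the same size, so their two possible orders are equally likely. Exactly one of these orders puts $J$ in the middle. The triple is therefore split with probability $1/m$. ∎
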